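\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\cA{{\cal A}}
\def\cP{{\cal P}}
\def\cQ{{\cal Q}}
\def\cG{{\cal G}}
\def\cT{{\cal T}}
\def\cW{{\cal W}}
\def\norm#1{\|#1\|}
\def\inprod#1#2{\langle#1,\,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dom}{dom}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{\bf A universal cubic error bound for large-scale constrained square-root Lasso problems with Gaussian designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast convergence rates for square-root Lasso problems rest on error bounds that are assumed, or whose moduli depend on the instance in an unknown way. In this paper, we prove an error bound for Gaussian designs that holds for every convex regularizer and every set of convex constraints, even when the residual is zero. If the solution has bounded scale, then outside a ball whose radius vanishes as the sample size grows, the objective grows like the cube of the distance to the solution. The dimensions enter the modulus only through a logarithm. The exponent three is optimal and is attained by the $l_1$ norm. The proof rests on a new isoperimetric inequality for the generalized Jacobian of an arbitrary proximal mapping. As applications, up to logarithms and down to the vanishing radius, the augmented Lagrangian method reaches accuracy $\varepsilon$ with a penalty parameter of order $\varepsilon^{-1/3}$. For any norm and any conic constraints, a restarted first order method has the rate $1/k^2$, although both terms of the objective are nonsmooth.
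\end{abstract}

\section{Introduction}

This paper studies the problem
\begin{equation}\label{eq:P}
P^*:=\min_{x\in\R^n}\big\{P(x):=\norm{Ax-b}+p(x)\big\},
\end{equation}
where $A\in\R^{m\times n}$, $b\in\R^m$, and $p$ is a closed proper convex function. Our motivating case is the linearly constrained sparse group square-root Lasso (cssLasso) of Wang and Tang \cite{WT}, in which
\[
p(x)=\lambda_1\sum_{j=1}^J\omega_j\norm{x_{G_j}}+\lambda_2\norm{x}_1+\delta_{\{B_Ex=c_E,\ B_Ix\ge c_I\}}(x).
\]
The unsquared loss was introduced by Belloni, Chernozhukov and Wang \cite{BCW}, because it allows tuning without knowledge of the noise level. Its price is a second nonsmooth term. In the worst case this slows first order methods from the rate $1/k^2$ to $1/k$ \cite{Nem}.

Wang and Tang solve the cssLasso by a dual semismooth Newton based augmented Lagrangian method (ALM). Their rate theorem assumes an error bound and a nonzero optimal residual. Local error bounds are known for several regularizers combined with smooth losses \cite{ZS,LL}, and for conic programs under strict complementarity \cite{DLY}. In these results the modulus and the neighborhood depend on the instance, so they do not describe how a method behaves as $m$ and $n$ grow. The case of zero residual also matters in practice. In the synthetic tests of \cite{WT} the optimal value is almost proportional to the regularization parameters, which forces the residual to be almost zero.

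We therefore ask which error bound holds uniformly in the size of the problem. For Gaussian designs there is one answer for all $p$. Under a boundedness condition on the solution $\hat x$ (Assumption \ref{as}), we prove that with high probability
\begin{equation}\label{eq:intro}
P(x)-P^*\ \ge\ \frac{c\,R^3}{\sqrt{\log(en/(mR))}}\qquad\text{whenever}\quad C\Big(\frac{\log^3n}{m}\Big)^{1/12}\le R=\norm{x-\hat x}\le1 .
\end{equation}
The constants do not depend on $p$, $m$ or $n$. We need no sparsity, polyhedrality, nondegeneracy or strict complementarity. The exponent three cannot be lowered for the $l_1$ norm. Thus, as far as this exponent is concerned, no group penalty, matrix penalty or semidefinite constraint is worse than basis pursuit. For sublinear $p$ we also prove a primal-dual version, which restores the rate $1/k^2$. The bound \eqref{eq:intro} says nothing inside the small ball, and we do not know whether its logarithm is necessary.

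The closest earlier results are the restricted strong convexity of Agarwal, Negahban and Wainwright \cite{ANW}, which concerns decomposable regularizers and sparse signals, and the stability of the Lasso objective proved by Miolane and Montanari \cite{MM} and by Celentano, Montanari and Wei \cite{CMW}. Like ours, these results hold up to a small tolerance. They concern the squared loss or other smooth losses, and give quadratic growth, which is false in our generality. For random linear programs, Xiong \cite{Xiong} bounds the relevant condition measures by polynomials in the dimension.

The main new ingredient is Theorem \ref{thm:iso}. In dimension one it is a weak form of Gaussian isoperimetry, and its proof starts from the semigroup argument of Bakry and Ledoux \cite{BL}. In higher dimension it fails for general matrix fields and depends on the symmetry of third derivatives. Symmetric third order tensors play a related role in stochastic localization \cite{Eldan,KL}. We also use a Kac--Rice computation \cite{AW} and Gordon's inequality \cite{Gordon,TOH}. Applying a Gaussian comparison after conditioning on a near-solution is an idea of Celentano \cite{Cel}.

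Section \ref{sec:pre} fixes the model and recalls three Gaussian inequalities. Section \ref{sec:jac} proves the inequality for generalized Jacobians. Section \ref{sec:sub} bounds the law of the solution of one augmented Lagrangian subproblem. Section \ref{sec:main} contains the error bounds and their optimality, and Section \ref{sec:alg} derives the convergence rates. Section \ref{sec:con} concludes.

\subsection{Additional notations}

We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\angle(x,y)\in[0,\pi]$ for the angle between two vectors. The unit ball of $\R^m$ is $\mathbb{B}$. For a symmetric third order tensor $T$, the matrix $T[v]$ has entries $\sum_cT_{abc}v_c$. Unless stated otherwise, a \emph{Gaussian} vector or matrix has independent $N(0,1/m)$ entries. We put
\[
\nu:=\sqrt{\frac{\log n}{m}},\qquad \ell(R):=\sqrt{\log\frac{en}{mR}},\qquad \Theta(R):=\frac{R^3}{\ell(R)}\qquad(0<R\le1).
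\]

\section{Preliminaries}\label{sec:pre}

Throughout, $n\ge m$ and
\[
b=Ax^\natural+\xi,
\]
where $A$ and $\xi$ are independent and Gaussian. The signal $x^\natural$ and the function $p$ are deterministic and arbitrary. Other noise levels reduce to this case by scaling. Rows with an invertible covariance $\Sigma/m$ reduce to it on replacing $p$ by $p\circ\Sigma^{-1/2}$, so that all distances are measured by $\norm{\Sigma^{1/2}\cdot}$.

The Lagrangian of \eqref{eq:P} on $\cW:=\dom p\times\mathbb{B}$ and its KKT operator are
\[
l(x,u):=p(x)+\inprod{u}{Ax-b},\qquad \cT_l(x,u):=\big(\partial p(x)+A^Tu,\ N_{\mathbb{B}}(u)-Ax+b\big).
\]
Fix a constant $K\ge1$. The following is a condition on the realized data.

\begin{assumption}\label{as}
Problem \eqref{eq:P} has a solution $\hat x$, and there is a point $x^\circ$ with $p(x^\circ)\le P^*-1/K$. Both points satisfy $\norm{x-x^\natural}\le K$ and $\norm{Ax-b}\le K$.
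\end{assumption}

The assumption only fixes the scales of the primal and dual solutions. For the cssLasso with $c_E=0$ and $c_I=0$, it holds with $x^\circ=0$ as soon as $\norm{x^\natural}$, $\norm b$ and $\norm{\hat x-x^\natural}$ are at most $K$ and $P^*\ge1/K$.

The positive constants $c$, $C$, and those in $O(\cdot)$, depend only on $K$. Our theorems are empty unless $m/\log^3n$ is large, so we assume that it is. We write \emph{w.h.p.}\ for ``with probability at least $1-n^{-k}$'', where $k$ is any prescribed absolute number and the constants may depend on $k$. We use three known facts.

\medskip
\noindent{\bf (G1)} \cite{Pisier} Let $Z$ be Gaussian and let $j=\lceil\log n\rceil$. For a locally Lipschitz function $h$,
\[
|h(Z)-\E h(Z)|\le C\nu\,\big(\E\norm{\nabla h(Z)}^j\big)^{1/j}\quad\text{w.h.p.}
\]
For a $2$-Lipschitz map $H$, both $\norm{H(Z)}$ (w.h.p.) and its $L^j$ norm are within $C\nu$ of its $L^2$ norm. If $\Pr(Z\in\mathcal S)\ge n^{-C}$, then ${\rm dist}(Z,\mathcal S)=O(\nu)$ w.h.p.

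\medskip
\noindent{\bf (G2)} \cite{Tropp} If $X=\sum_cg_cX_c$, with independent $N(0,1)$ variables $g_c$ and symmetric $n\times n$ matrices $X_c$, then $\E\tr e^{\lambda X}\le n\exp\big(\lambda^2\norm{\sum_cX_c^2}/2\big)$.

\medskip
\noindent{\bf (G3)} \cite{Gordon,TOH} Let $G,g,h$ be independent and Gaussian. Let the vectors $a_i$, $a'_j$ and the numbers $\chi_{ij}$ depend continuously on indices $i,j$ in compact sets. Then for every $t$,
\[
\Pr\Big(\min_i\max_j\,\inprod{a'_j}{Ga_i}+\chi_{ij}<t\Big)\le2\,\Pr\Big(\min_i\max_j\,\norm{a_i}\inprod{h}{a'_j}+\norm{a'_j}\inprod{g}{a_i}+\chi_{ij}\le t\Big).
\]
When $\chi$ involves a closed convex function, we take bounded parts of its epigraph as index sets.

\section{The generalized Jacobians of proximal mappings}\label{sec:jac}

The proximal mappings on $\R^n$ are exactly the maps $F=\nabla\psi$ with $\psi$ convex and $F$ nonexpansive. Such a map satisfies
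\begin{equation}\label{eq:firm}
\norm{F(z)-F(z')}^2\le\inprod{z-z'}{F(z)-F(z')},
\end{equation}
and its Jacobian $V=\nabla F$ exists almost everywhere, with $0\preceq V\preceq I$. For independent Gaussian vectors $Z,Z'$, let $Z_q:=qZ+\sqrt{1-q^2}Z'$ and
\[
D(q):=\E\tr\big[V(Z)(I-V(Z_q))\big],\qquad 0\le q\le1 .
\]
The next theorem limits how fast $D(q)$ can vanish as $q\to1$.

\begin{theorem}\label{thm:iso}
For every proximal mapping and every $q\in[0,1)$,
\[
\sqrt{1-q}\;D(0)\ \le\ 12\,D(q)\sqrt{\log\big(en/D(q)\big)} .
\]
\end{theorem}

Soft thresholding has $D(q)\asymp\sqrt{1-q}$. In contrast, the field of projectors onto $(\cos z_1,\sin z_1)$ has $D(q)\asymp1-q$. So it is essential that $V$ is a Hessian.

\begin{proof}
After scaling, we may take $Z=B_1$, where $B$ is a standard Brownian motion. For $t<1$, let $V_t$ and $T_t$ be the second and third derivatives at $B_t$ of $z\mapsto\E\psi(z+B_1-B_t)$. Both are martingales, $T_t$ is a symmetric tensor, and $D(t)=\E\tr V_t(I-V_t)$. With $g\sim N(0,I)$,
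\begin{equation}\label{eq:T}
(T_t)_{abc}=(1-t)^{-1/2}\,\E_g\big[V_{ab}(B_t+\sqrt{1-t}\,g)\,g_c\big].
\end{equation}
Here $V$ may be replaced by $V-\frac12I$, so Bessel's inequality gives $\norm{T_t[v]}_F\le\norm v/(2\sqrt{1-t})$. Put $S:=\int_0^qT_t\,dt$. Then $\norm{S[v]}_F\le\norm v$, and by It\^o's isometry and the martingale property,
\begin{equation}\label{eq:ito}
D(0)-D(q)=\int_0^q\E\norm{T_t}_F^2\,dt=\E\inprod{S}{T_q}.
\end{equation}

Condition on the path up to time $q$. Let $\Pi_1$ be the spectral projector of $V_q$ for the eigenvalues above $1/2$, and let $\Pi_0:=I-\Pi_1$. Among three tensor indices, at least two lie in the same block. Since $S$ and $T_q$ are both symmetric,
\[
\inprod{S}{T_q}=\sum_{i=0}^1\inprod{S}{(\Pi_i\otimes\Pi_i\otimes M_i)T_q},\qquad M_i:=\Pi_i+3\Pi_{1-i}.
\]
Evaluate $V$ at $B_q+\sqrt{1-q}\,g$, and set
\[
N_0:=\Pi_0V\Pi_0,\qquad N_1:=\Pi_1(I-V)\Pi_1,\qquad X_i:=(-1)^iS[M_ig].
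\]
By \eqref{eq:T},
\begin{equation}\label{eq:NX}
\sqrt{1-q}\,\inprod{S}{T_q}=\E_g\tr(N_0X_0+N_1X_1).
\end{equation}
We have $0\preceq N_i\preceq I$. Also $\E_g\tr(N_0+N_1)\le2\tr V_q(I-V_q)$, because $\min(\lambda,1-\lambda)\le2\lambda(1-\lambda)$ on $[0,1]$.

For a unit vector $v$ and the standard basis $(e_c)$,
\[
\sum_c\norm{S[M_ie_c]v}^2=\norm{S[v]M_i}_F^2\le9 .
\]
For $a>0$, apply (G2) with $\lambda=a/9$ and use $(t-a)_+\le e^{\lambda(t-a)}/\lambda$. This gives
\[
\E_g\tr(N_iX_i)\le a\,\E_g\tr N_i+\E_g\tr(X_i-aI)_+\le a\,\E_g\tr N_i+\frac{9n}{a}e^{-a^2/18}.
\]
Take $a=\sqrt{18\log(en/D(q))}$, or let $a\to\infty$ if $D(q)=0$. The last term is then at most $D(q)$. Now \eqref{eq:ito} and \eqref{eq:NX} give $\sqrt{1-q}\,(D(0)-D(q))\le(2a+2)D(q)$, and the theorem follows.
\end{proof}

We shall use the theorem through the quantities
\[
\Gamma(q):=\E\inprod{F(Z)}{F(Z_q)},\qquad \bar v:=\E\inprod{Z}{F(Z)}=\E\tr V(Z)/m .
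\]
Gaussian integration by parts gives $\Gamma'(q)=\bar v-D(q)/m$. Hence
\begin{equation}\label{eq:Gamma}
\Gamma(q)-q=\Gamma(1)-1+\int_q^1\big(1-\bar v+D(t)/m\big)\,dt .
\end{equation}

\begin{corollary}\label{cor:iso}
Let $0<\beta\le1$ and $0\le\eta\le\beta^2/4$. Suppose that $\Gamma(0)\ge\beta^2$, $|\Gamma(1)-1|\le\eta$ and $\bar v\le1+\eta$. Then
\[
\Gamma(\cos\theta)\ge\cos\theta+c_\beta\Theta(\theta)-2\eta\qquad(0<\theta\le1),
\]
where $c_\beta>0$ depends only on $\beta$.
\end{corollary}

\begin{proof}
The function $H(t):=(1+\eta-\bar v)+D(t)/m$ is nonnegative, and it is nonincreasing by \eqref{eq:ito}. By \eqref{eq:Gamma}, $\Gamma(q)-q$ is within $2\eta$ of $\int_q^1H$. Taking $q=0$ shows that $H(0)\ge\beta^2/2$. Thus either $1+\eta-\bar v\ge\beta^2/4$ or $D(0)\ge m\beta^2/4$.

In both cases $H(1-\tau)\ge c_\beta\sqrt\tau/\ell(\sqrt\tau)$. In the second case this follows from Theorem \ref{thm:iso}, since $d\mapsto d\sqrt{\log(en/d)}$ is increasing on $(0,n]$. It remains to integrate over $0\le\tau\le1-\cos\theta$.
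\end{proof}

\section{An augmented Lagrangian subproblem for the dual problem}\label{sec:sub}

The solutions of \eqref{eq:P} may be degenerate. We therefore center the analysis at the solution of a single proximal augmented Lagrangian subproblem with a very large penalty parameter. This subproblem is used only in the proofs.

Write $y:=(1,x-x^\natural)\in\R^{1+n}$ and $\cA:=[-\xi,A]$. Then $\cA$ is Gaussian and $\cA y=Ax-b$. Let $\tilde p(y):=p(x)$ when the initial coordinate $y_0$ equals $1$, and $\tilde p(y):=+\infty$ otherwise. Put $\gamma:=n^{-2}$ and $\chi(t):=\frac\gamma2t^2+\frac1{2\gamma}(t-1)_+^2$. Let $(\bar y,\bar u)$ be the unique saddle point of
\[
\tilde p(y)+\tfrac\gamma2\norm y^2+\inprod{u}{\cA y}-\chi(\norm u),
\]
and let $\bar x$ correspond to $\bar y$. In particular, $\cA\bar y$ is a nonnegative multiple of $\bar u$ and has norm $\chi'(\norm{\bar u})$.

Suppose that Assumption \ref{as} holds and that $\norm\cA\le\sqrt n$, which is true w.h.p. We claim that
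\begin{gather}
1\le\norm{\bar y}\le C,\qquad c\le\norm{\bar u}\le1+Cn^{-3/2},\label{eq:ap1}\\
P(\bar x)=P^*+O(1/n),\qquad l(\bar x,\bar u)=P^*+O(1/n),\qquad l(x,\bar u)\ge P^*-C/n,\label{eq:ap2}
\end{gather}
where the last inequality is for $\norm{x-x^\natural}=O(1)$.

Indeed, $\bar y$ minimizes $\tilde p(y)+\frac\gamma2\norm y^2+\chi^*(\norm{\cA y})$, and $t-\gamma/2\le\chi^*(t)\le t+\gamma t^2/2$. Comparison with $\hat x$ gives $P(\bar x)+\frac\gamma2\norm{\bar y}^2\le P^*+C\gamma$, which bounds $P(\bar x)$ and $\norm{\bar y}$. Next, $\chi'(\norm{\bar u})\le C\sqrt n$ bounds $\norm{\bar u}$ from above. It also shows that $l(\bar x,\bar u)-P(\bar x)=(\norm{\bar u}-1)\norm{\cA\bar y}=O(1/n)$. The saddle inequality in $y$ gives the last part of \eqref{eq:ap2}. At $x=x^\circ$ it yields $K\norm{\bar u}\ge1/K-C/n$, which completes the claim.

Cover the range \eqref{eq:ap1} of $(\norm{\bar y},\norm{\bar u})$ by $O(n^4)$ \emph{cells}
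\[
[r_0,(1+n^{-2})r_0]\times[t_0,(1+n^{-2})t_0].
\]
Fix a cell, and divide $y$ by $r_0$ and $u$ by $t_0$. In these \emph{rescaled} variables put
\[
f(y):=\frac{\tilde p(r_0y)+\frac\gamma2\norm{r_0y}^2}{r_0t_0},\qquad \psi:=\big(f+\tfrac12\norm\cdot^2\big)^*,\qquad F:=\nabla\psi=\Prox_f .
\]
The domain of $f$ lies in the hyperplane $y_0=\beta:=1/r_0$, and $c\le\beta\le1$. The optimality conditions become
\[
\bar s:=-\cA^T\bar u\in\partial f(\bar y),\qquad \cA\bar y=\rho\bar u,
\]
where $\rho>0$ is a function of $\norm{\bar u}$.

Let $z$ be the vector $\bar y+\bar s$ with its initial coordinate replaced by an independent $N(0,1/m)$ variable. Since $F$ ignores that coordinate, $F(z)=\bar y$. Let $e:=\bar u/\norm{\bar u}$, let $\cQ$ and $\cP$ be the projectors onto $e^\perp$ and $F(z)^\perp$, and put $\cA':=\cQ\cA=\cQ\cA\cP$. Finally, let $\mathcal E$ be the event that the saddle point lies in the chosen cell and $\norm\cA\le\sqrt n$.

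\begin{proposition}\label{prop:law}
There is an absolute constant $k_0$ such that, for every measurable set $\mathcal B$,
\[
\Pr\big(\mathcal E,\ (z,e,\cA')\in\mathcal B\big)\le Cn^{k_0}\sup_{\norm e=1}\Pr\big((Z,e,\cQ G\cP)\in\mathcal B\big)^{1/2}.
\]
On the right, $Z$ and $G$ are independent and Gaussian, and $\cP$ projects onto $F(Z)^\perp$. Moreover, w.h.p.\ the event $\mathcal E$ implies $\norm{z-\bar y-\bar s}\le C\nu$.
\end{proposition}

\begin{proof}
A subscript $1$ will denote the last $n$ coordinates. Let $f_1:=f(\beta,\cdot)$, which is strongly convex. For fixed $A$, the map
\[
\Phi(u):=\rho u-A\nabla f_1^*(-A^Tu)
\]
is bi-Lipschitz, and $\bar u$ solves $\Phi(u)=-\beta\xi$. So the density of $\bar u$ given $A$ is $\det\nabla\Phi(u)$ times the density of $\beta\xi$ at $\Phi(u)$.

Fix $u$ and put $t:=\norm u$. The vector $s_1:=-A^Tu$ has law $N(0,t^2I/m)$ and is independent of $\cQ A$. It determines $y:=(\beta,\nabla f_1^*(s_1))$, $r:=\norm y$ and $W:=0\oplus\nabla^2f_1^*(s_1)$. It also determines $s_0$, through the identity $\inprod sy=-\rho t^2$.

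The component of $\Phi(u)$ along $e$ is $-\beta s_0/t$. The other components express the constraint $\cQ\cA y=0$. For a Gaussian matrix, $\cQ\cA y$ has density $(m/2\pi r^2)^{(m-1)/2}$ at zero, and given this constraint $\cQ\cA$ has the law of $\cQ G\cP$. Hence the law of $(\bar u,\bar s_1,\cA')$ is
\begin{equation}\label{eq:dens}
\frac{r^{1-m}}{\beta}\Big(\frac m{2\pi}\Big)^{m/2}\Big(\frac m{2\pi t^2}\Big)^{n/2}\exp\Big(-\frac{m\norm s^2}{2t^2}\Big)\det\nabla\Phi(u)\ du\,ds_1\,\Pr(\cQ G\cP\in d\cA').
\end{equation}

On $\mathcal E$ we have $r,t\in[1,1+n^{-2}]$ and $\norm s\le2\sqrt n$. Thus $\inprod{e}{\nabla\Phi(u)e}\le Cn^3$, and Fischer's inequality gives
\[
\det\nabla\Phi(u)\le Cn^3\det\nolimits_{e^\perp}(\rho I+\cA'W\cA'^T).
\]
Diagonalize $\cP W\cP$ and expand the last determinant by the Cauchy--Binet formula. A squared $j\times j$ Gaussian determinant is $m^{-j}$ times a product of independent $\chi^2_1,\dots,\chi^2_j$ variables, so its $L^2$ norm is at most $(j+1)!\,m^{-j}$. Let ${\rm e}_j$ denote the $j$th elementary symmetric function of the eigenvalues. By Minkowski's inequality, the $L^2$ norm of the determinant over $G$ is at most
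\[
m\sum_{j=0}^{m-1}\frac{(m-1)!}{m^{m-1}}\,\frac{(m\rho)^{m-1-j}}{(m-1-j)!}\,{\rm e}_j(\cP W\cP)\ \le\ Cm^2\exp(m\rho-m)\det(I+W).
\]

Since $\norm{y+s}^2=r^2+\norm s^2-2\rho t^2$, on $\mathcal E$ we have
\[
\exp\Big(-\frac{m\norm s^2}{2t^2}+m\rho-\frac m2\Big)\le C\exp\Big(-\frac m2\norm{y+s}^2\Big).
\]
The admissible $u$ have volume at most $C(2\pi/m)^{m/2}\exp(m/2)$. The bi-Lipschitz substitution $z_1=y_1+s_1$ has Jacobian $\det(I+W)$. Now apply the Cauchy--Schwarz inequality in $G$ to \eqref{eq:dens}. Up to a factor $Cn^{k_0}$, what remains is a probability density in $u$, the Gaussian density in $z_1$, and the factor $\exp(-m(y_0+s_0)^2/2)$. Bounding this last factor by one and using Jensen's inequality gives the first assertion. Keeping it gives the second.
\end{proof}

We call the law on the right of Proposition \ref{prop:law} the \emph{Gaussian model}. Any property that holds w.h.p.\ in this model is w.h.p.\ implied by $\mathcal E$, and we may take a union bound over the cells.

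Define the following functions of $(z,e,\cA')$, with $\bar y=F(z)$:
\begin{gather*}
s:=z-\bar y,\qquad \bar\rho:=-\inprod s{\bar y},\qquad \bar l:=f(\bar y)+\bar\rho=-f^*(s),\\
\tilde l(y,u):=f(y)-\inprod ue\inprod sy+\inprod u{\cA'y}.
\end{gather*}
W.h.p., on $\mathcal E$ we have $\bar\rho=\rho+O(\nu)$, and hence
\begin{equation}\label{eq:real}
\norm{F(z)}=1+O(n^{-2}),\qquad \inprod z{F(z)}\le1+C\nu .
\end{equation}
If Assumption \ref{as} also holds, then \eqref{eq:ap2} gives, on bounded sets of corresponding points,
\begin{equation}\label{eq:transfer}
l-P^*=r_0t_0(\tilde l-\bar l)+O(\nu).
\end{equation}

\section{Theoretical results}\label{sec:main}

We first turn Corollary \ref{cor:iso} into growth of the Lagrangian around $(\bar y,\bar u)$. We then deduce the error bounds and show that their exponent is optimal.

\subsection{Growth of the Lagrangian}

Put $\theta_0:=C_1(\log^3n/m)^{1/12}$. By taking $C_1$ large, we can make $\Theta(\theta_0)$ exceed any prescribed multiple of $\sqrt\nu$.

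\begin{proposition}\label{prop:cell}
W.h.p., if the event $\mathcal E$ occurs for a cell, then the map $F$ of that cell satisfies
\begin{equation}\label{eq:adm}
\Gamma(1)=1+O(\nu),\qquad \Gamma(\cos\theta)\ge\cos\theta+c\,\Theta(\theta)\quad(\theta_0\le\theta\le1).
\end{equation}
\end{proposition}

\begin{proof}
The first statement follows from (G1) and \eqref{eq:real}. When $n$ is very large, $\inprod Z{F(Z)}$ need not concentrate. We therefore apply Corollary \ref{cor:iso} to the proximal mapping $\tilde F(z):=F((1-\nu)z)$.

W.h.p.\ $|\inprod z{F(0)}|\le C\nu\norm{F(0)}$. Then \eqref{eq:firm} at the points $z$ and $0$, together with \eqref{eq:real}, gives $\norm{F(0)}\le C$. By \eqref{eq:firm} and monotonicity,
\[
\norm{F(z)-\tilde F(z)}^2\le\nu\inprod z{F(z)-\tilde F(z)}\le\nu\inprod z{F(z)-F(0)}\le C\nu .
\]
By (G1), it follows that $\E\norm{F(Z)-\tilde F(Z)}^2\le C\nu$. So the functions $\Gamma$ of $F$ and $\tilde F$ differ by $O(\sqrt\nu)$.

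The gradient of $\Delta(z):=\psi(z)-\psi((1-\nu)z)$ is $F-(1-\nu)\tilde F$. Hence (G1) gives $|\Delta(z)-\E\Delta(Z)|\le C\nu^{3/2}$. By the convexity of $\psi$ and \eqref{eq:real},
\[
\nu\,\E\inprod Z{\tilde F(Z)}\le\E\Delta(Z)\le\nu\inprod z{F(z)}+C\nu^{3/2}\le\nu(1+C\sqrt\nu).
\]
Finally, the initial coordinate of $\tilde F$ equals $\beta$, so $\norm{\E\tilde F(Z)}^2\ge\beta^2$. Corollary \ref{cor:iso} now applies with $\eta=C\sqrt\nu$.
\end{proof}

\begin{proposition}\label{prop:growth}
Fix a constant $B\ge2$. In the Gaussian model of a cell satisfying \eqref{eq:adm}, the following hold w.h.p.\ for all $\theta=2^{-j}\in[\theta_0,1]$.

(i) If $\norm y\le B$ and $\angle(y,\bar y)\ge2\theta$, then there is a unit vector $v\perp e$ with
\[
\tilde l(y,\ e\cos\theta+v\sin\theta)\ge\bar l+c\,\Theta(\theta).
\]

(ii) If $1/B\le\norm u\le B$ and $\alpha:=\angle(u,e)\ge2\theta$, then there is a point $y$ with $\norm{y-\bar y}\le2\theta$ and
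\[
\tilde l(y,u)\le\bar l-c\,\Theta(\theta)-\bar\rho\,\big(1-\norm u\cos(\alpha-\theta)\big).
\]
\end{proposition}

\begin{proof}
We condition on $z$ and apply (G3), with Gaussian vectors $g\in\R^{1+n}$ and $h\in e^\perp$. Their signs may be chosen freely. Put
\[
z':=z\cos\theta+g\sin\theta,\qquad y':=F(z'),\qquad s':=z'-y' .
\]
The vectors $z$ and $z'$ have the same law. By (G1), w.h.p.\ the norms of $\bar y$, $y'$ and $h$ are $1+O(\nu)$, and
\[
\inprod g{\bar y}=O(\nu),\qquad \psi(z')=\psi(z)+O(\nu),\qquad \inprod{\bar y}{y'}=\Gamma(\cos\theta)+O(\nu).
\]
By \eqref{eq:adm}, the angle $\phi:=\angle(y',\bar y)$ satisfies $\cos\phi\ge\cos\theta+c\,\Theta(\theta)$. So $\phi<\theta$, and for $2\theta\le\alpha\le\pi$,
\begin{equation}\label{eq:trig}
\cos(\alpha-\theta)-\cos(\alpha-\phi)=\int_\phi^\theta\sin(\alpha-t)\,dt\ge\int_\phi^\theta\sin t\,dt\ge c\,\Theta(\theta).
\end{equation}

(i) After maximizing over $v$, the auxiliary objective in (G3) is
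\[
f(y)-\cos\theta\,\inprod sy+\sin\theta\,\big(\norm h\norm{\cP y}-\inprod g{\cP y}\big).
\]
We have $f(y)\ge\inprod{s'}y-f^*(s')$, and
\[
f^*(s')=\psi(z')-\tfrac12\norm{y'}^2=-\bar l+O(\nu),\qquad s'-s\cos\theta-g\sin\theta=\bar y\cos\theta-y'.
\]
Let $\alpha:=\angle(y,\bar y)$. The triangle inequality for angles gives $\inprod{y'}y\le\norm y\cos(\alpha-\phi)+C\nu$. Therefore the auxiliary objective is at least
\begin{equation}\label{eq:aux}
\bar l+\norm y\big[\cos\theta\cos\alpha+\sin\theta\sin\alpha-\cos(\alpha-\phi)\big]-C\nu .
\end{equation}
Since $\norm y\ge\beta$ on $\dom f$, part (i) follows from \eqref{eq:trig}.

(ii) We first move $z'$ slightly, so as to match the value $\inprod z{F(z)}$. This value is $O(\sqrt n)$ w.h.p. Split that range into intervals of length $1/n$. W.h.p.\ the value falls in an interval of probability at least $n^{-C}$. By (G1) and a union bound over such intervals, w.h.p.\ there is a point $\tilde z$ with
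\[
\norm{\tilde z-z'}\le C\nu,\qquad \inprod{\tilde z}{F(\tilde z)}=\inprod z{F(z)}+O(1/n)=1-\bar\rho+O(\nu).
\]
We may choose $\tilde z$ as a function of $z'$ and of the interval.

Put $\tilde y:=F(\tilde z)$. Then $\norm{\tilde y-y'}\le C\nu$, so $\norm{\tilde y-\bar y}\le2\theta$. The identity $f(F(z))=\inprod z{F(z)}-\frac12\norm{F(z)}^2-\psi(z)$ gives $f(\tilde y)=f(\bar y)+O(\nu)$. The vector $z'':=g\cos\theta-z\sin\theta$ is independent of $z'$. Hence $\inprod{z''}{\tilde y}=O(\nu)$ w.h.p., by the same union bound. Consequently
\[
\inprod{z\cos\alpha+g\sin\alpha}{\tilde y}=(1-\bar\rho)\cos(\alpha-\theta)+O(\nu).
\]

Now apply (G3) to $\bar l-\tilde l(y,u)-\bar\rho(1-\norm u\cos(\alpha-\theta))$, minimizing over $u$ and maximizing over $y$. At $y=\tilde y$, the auxiliary version of $\bar l-\tilde l(y,u)$ is at least
\begin{align*}
&\bar l-f(\tilde y)+\norm u\cos\alpha\,\inprod s{\tilde y}+\norm u\sin\alpha\,\big(\inprod g{\cP\tilde y}-\norm h\norm{\cP\tilde y}\big)\\
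&\qquad=\bar\rho\,\big(1-\norm u\cos(\alpha-\theta)\big)+\norm u\big[\cos(\alpha-\theta)-\cos(\alpha-\phi)\big]+O(\nu).
\end{align*}
Part (ii) follows from \eqref{eq:trig}.
\end{proof}

\subsection{The error bounds}

We return to the original variables. Put $R_0:=C_2(\log^3n/m)^{1/12}$, where $C_2$ is a sufficiently large multiple of $C_1$.

\begin{theorem}\label{thm:primal}
Let $p$ be any closed proper convex function. With probability at least $1-n^{-10}$, if Assumption \ref{as} holds, then for every $R\in[R_0,1]$,
\[
\norm{x-\hat x}\ge R\quad\Longrightarrow\quad P(x)-P^*\ge c\,R^3/\ell(R).
\]
The constants $c$ and $C_2$ depend only on $K$.
\end{theorem}

\begin{proof}
By \eqref{eq:ap1}, the saddle point $(\bar y,\bar u)$ lies in some cell. By Propositions \ref{prop:law} and \ref{prop:cell}, the conclusions of Proposition \ref{prop:growth} hold for it w.h.p.

Let $\norm{x-\bar x}=R\in[R_0/4,1]$. A bounded point of the hyperplane $y_0=1$ is a Lipschitz function of its direction, so $\angle(y,\bar y)\ge cR$. Apply Proposition \ref{prop:growth}(i) with $\theta$ a small multiple of $R$. By \eqref{eq:ap1}, projecting the resulting dual vector onto $\mathbb{B}$ changes $l$ by $O(1/n)$. Hence \eqref{eq:transfer} gives a vector $u'\in\mathbb{B}$ with
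\begin{equation}\label{eq:half}
\norm{u'-\bar u}\le R/2,\qquad P(x)\ge l(x,u')\ge P^*+c\,\Theta(R).
\end{equation}
By convexity and \eqref{eq:ap2}, the bound on $P(x)$ extends to all $x$ with $\norm{x-\bar x}\ge R$. In particular $\norm{\hat x-\bar x}<R_0/4$. So $\norm{x-\hat x}\ge R\ge R_0$ implies $\norm{x-\bar x}\ge R/2$, and the theorem follows.
\end{proof}

The primal-dual bound is for sublinear $p$. This covers any norm plus the indicator function of any closed convex cone, and thus all three classes of test problems in \cite{WT}. For a saddle point $\hat w=(\hat x,\hat u)$ of $l$ and for $w=(x,u)\in\cW$, define the localized duality gap (compare \cite{AHLL})
\[
\cG_R(w):=\sup\big\{l(x,u')-l(x',u)\ \big|\ w'=(x',u')\in\cW,\ \norm{w'-\hat w}\le R\big\}.
\]

\begin{theorem}\label{thm:pd}
Let $p$ be closed, proper and sublinear. With probability at least $1-n^{-10}$, if Assumption \ref{as} holds with $x^\circ=0$, then for every $R\in[R_0,1]$ and $w\in\cW$,
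\[
\norm{w-\hat w}\ge R\quad\Longrightarrow\quad\cG_R(w)\ge c\,R^3/\ell(R).
\]
In particular, ${\rm dist}(0,\cT_l(w))\ge c\,R^2/\ell(R)$ whenever $R=\norm{w-\hat w}\in[R_0,1]$.
\end{theorem}

\begin{proof}
Replace $\bar u$ by its projection onto $\mathbb{B}$, which preserves \eqref{eq:ap2}. Put $\bar w:=(\bar x,\bar u)$. Since $x^\circ=0$, the vectors $\bar x$ and $b$ are bounded and $P^*\ge1/K$. Applying \eqref{eq:ap2} at $x=0$ and at $x=2\bar x$ gives
\begin{equation}\label{eq:ub}
\inprod{\bar u}b=-P^*+O(1/n).
\end{equation}

We first prove the bound with $\bar w$ in place of $\hat w$, for $\norm{w-\bar w}=R\in[R_0/4,1]$. If $\norm{x-\bar x}\ge R/2$, it follows from \eqref{eq:half} and $l(\bar x,u)\le P(\bar x)$. Otherwise $\norm{u-\bar u}\ge R/2$. We then take $u'=\bar u$, and by \eqref{eq:ap2} it suffices to find $x'$ with $\norm{x'-\bar x}\le R$ and $l(x',u)\le P^*-c\,\Theta(R)$. Let $c_1$ be a small constant. There are two cases.

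(a) Suppose that $|\inprod{u-\bar u}b|\ge c_1R$. By homogeneity and \eqref{eq:ub}, for $|\tau|<1$,
\[
l((1+\tau)\bar x,u)=(1+\tau)l(\bar x,u)+\tau\inprod ub\le P^*+\tau\inprod{u-\bar u}b+C/n .
\]
One of the choices $\tau=\pm cR$ makes this at most $P^*-cR^2$.

(b) Suppose that $|\inprod{u-\bar u}b|<c_1R$. By \eqref{eq:ub}, $|\inprod ub|\ge c$, and so $\norm u\ge c$. In this region $u$ is a Lipschitz function of its direction and of $\inprod ub$. Hence $\angle(u,\bar u)\ge cR$ if $c_1$ is small. Apply Proposition \ref{prop:growth}(ii), with $\theta$ a small multiple of $R$, and then \eqref{eq:transfer}. The term containing $\bar\rho$ costs at most $C\nu$. Indeed, if the unprojected $\bar u$ lies in $\mathbb{B}$, then $\rho=O(\gamma)$. If it does not, then the rescaled $u$ has norm at most $1+n^{-2}$, while $0\le\rho\le C\sqrt n$.

The gap centered at $\bar w$ is convex in $w$ and is $O(1/n)$ at $\bar w$. So the bound extends to $\norm{w-\bar w}\ge R$. This gap is nonpositive at a saddle point, whence $\norm{\hat w-\bar w}<R_0/4$. Using the radius $R/2$ around $\bar w$ now gives the first assertion. The second follows because $l(x,u')-l(x',u)\le\inprod\zeta{w-w'}$ for every $\zeta\in\cT_l(w)$.
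\end{proof}

\subsection{Optimality of the exponent}

\begin{theorem}\label{thm:sharp}
Let $p=\norm\cdot_1/(2\sqrt n)$ and $x^\natural=0$. There are absolute constants $K,c,C$ with the following property. For every small $R>0$ and all large $n$, there is an $m\in[n/8,n/4]$ such that, with probability at least $1/2$, Assumption \ref{as} holds with $x^\circ=0$ and some point $x^+$ satisfies
\[
\norm{x^+-\hat x}\ge cR,\qquad P(x^+)-P^*\le CR^3 .
\]
\end{theorem}

\begin{proof}
Take a sequence of independent Gaussian equations. Let $v_j$ be the least value of $\norm x_1/\sqrt n$ subject to the first $j$ of them. This sequence is nondecreasing. The least norm solution shows that $\E v_j\le(j/(n-j-1))^{1/2}\le1$ for $j\le n/4$. Put $k:=\lceil R^3n\rceil$. By the pigeonhole principle, some $m\in[n/8,n/4]$ has $\E(v_{m+k}-v_m)\le16R^3$. Thus $v_{m+k}-v_m\le64R^3$ with probability at least $3/4$. The remaining claims fail with probability $o(1)$.

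The least singular value of $A$ is at least $1-o(1)$. Both $u=\hat u$ and $u=\bar u$ satisfy $\norm{A^Tu}_\infty\le1/(2\sqrt n)+C\gamma$, so both have norm below one. Hence $A\hat x=b$, $P^*=v_m/2\le1$ and $\rho=O(\gamma)$. By Kashin's theorem \cite{Kashin}, $\norm y\le C\norm y_1/\sqrt n$ on $\ker\cA$. This gives $\norm{\hat x}\le C$ and $P^*\ge c$, which verifies Assumption \ref{as}. Let $x^+$ attain $v_{m+k}$. It is bounded for the same reason, and $P(x^+)-P^*\le32R^3$.

It remains to show that $x^+$ is far from $\bar x$. Since $n\le8m$, (G1) applies to $\inprod z{F(z)}$ and gives $\bar v=1+O(\nu)$. The map $F$ is a soft thresholding up to a factor $1+O(\gamma)$, so $D(\cos\theta)\le Cn(\theta+\gamma)$. Take $\theta=R$ in the proof of Proposition \ref{prop:growth}(i). By \eqref{eq:Gamma} and \eqref{eq:adm},
\[
\cos R\le\cos\phi\le\cos R+CR^3 .
\]

Let $E$ be the matrix of the $k$ extra rows, which is independent of $\cA$. Put $\delta^2:=k/m\in[4R^3,9R^3]$. The vector $E\bar y$ has norm $\delta+o(1)$ and is independent of $E\cP$. Repeat that proof with the stacked matrix $[\cA';E\cP]$, treating $E\bar y$ as fixed. The only change in \eqref{eq:aux} is that $\sin\theta\sin\alpha$ becomes $\sin\theta\,(\sin^2\alpha+\delta^2\cos^2\alpha)^{1/2}$, up to $o(1)$.

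The rescaled point $y^+$ satisfies $\cA y^+=0$ and $Ey^+=0$. With $\alpha=\angle(y^+,\bar y)$, we therefore obtain
\[
f(y^+)-\bar l\ge\norm{y^+}\Big[\sin R\,\Big(\sqrt{\sin^2\alpha+\delta^2\cos^2\alpha}-\sin\alpha\Big)-CR^3\Big]-o(1).
\]
Suppose that $\alpha\le aR$ for a constant $a$, and that $R$ is so small that $\delta\le aR$. Then the bracket is at least $(1/(2a)-C)R^3$. By \eqref{eq:transfer}, the left side is at most $CR^3$. For small $a$ this is a contradiction. Hence $\norm{x^+-\bar x}\ge cR$, while $\norm{\hat x-\bar x}\le R_0=o(1)$.
\end{proof}

\section{Convergence analysis of the ALM and of a first order method}\label{sec:alg}

Both applications use one elementary fact, which is proved by induction. Let $(d_k)$ be nonincreasing with $d_0\le8M$, and suppose that $d_{k+1}^3\le M2^{-k}d_k^2$ whenever $d_{k+1}>a$. Then
\begin{equation}\label{eq:rec}
d_k\le\max\{a,\ 8M2^{-k}\}.
\end{equation}

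With exactly solved subproblems, the dual ALM of \cite{WT} is the proximal point algorithm for $P$ \cite{Rock}, in the norm given by $\norm x_*^2:=\norm x^2+\norm{Ax}^2+\norm{B_Ix}^2$. Let $\Lambda^2:=1+\norm A^2+\norm{B_I}^2$.

\begin{theorem}
Suppose that the conclusion of Theorem \ref{thm:primal} holds. Run the ALM with penalty parameters $\sigma_k=2^k$ from a feasible point with $\norm{x^0-\hat x}\le1$. Then for every $R\in[R_0,1]$,
\[
\sigma_k\ge C\Lambda^2\ell(R)/R\quad\Longrightarrow\quad P(x^{k+1})-P^*\le R^3 .
\]
\end{theorem}

\begin{proof}
The distances $d_k:=\norm{x^k-\hat x}_*\le\Lambda$ satisfy $d_{k+1}^2+2\sigma_k(P(x^{k+1})-P^*)\le d_k^2$. If $d_{k+1}>\Lambda R$, apply Theorem \ref{thm:primal} with radius $d_{k+1}/\Lambda$. This shows that \eqref{eq:rec} holds with $a=\Lambda R$ and $M=C\Lambda^3\ell(R)$. For the stated $k$ we thus have $d_k\le\Lambda R$, and $P(x^{k+1})-P^*\le d_k^2/(2\sigma_k)\le R^3$.
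\end{proof}

The general theory asks for a penalty parameter of order $1/\varepsilon$ to reach accuracy $\varepsilon$. Here order $\varepsilon^{-1/3}$ suffices, up to the factor $\ell$.

Next consider the primal-dual hybrid gradient step \cite{CP} with $\tau=1/(2\norm A)$,
\[
x^+=\Prox_{\tau p}(x-\tau A^Tu),\qquad u^+=\Pi_{\mathbb{B}}\big(u+\tau(A(2x^+-x)-b)\big).
\]
We restart it at averages, as in \cite{AHLL}. Put $w^0=0$, and let $w^{k+1}$ be the average of $2^k$ steps started at $w^k$. The schedule uses none of the constants in our theorems.

\begin{theorem}
Suppose that Assumption \ref{as} with $x^\circ=0$ and the conclusion of Theorem \ref{thm:pd} hold, and that $\norm A\ge1/2$. For every $R\in[R_0,1]$, after $C\norm A\ell(R)/R$ steps the latest restart point $w=(x,u)$ satisfies
\[
\norm{w-\hat w}\le CR,\qquad P(x)-P^*\le CR^2 .
\]
\end{theorem}

\begin{proof}
The norm given by $\norm w_\tau^2:=\norm w^2-2\tau\inprod u{Ax}$ is equivalent to the Euclidean norm. By \cite{CP}, the distances $d_k:=\norm{w^k-\hat w}_\tau\le C$ are nonincreasing, and for all $w'\in\cW$,
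\begin{equation}\label{eq:erg}
l(x^{k+1},u')-l(x',u^{k+1})\le\norm A\,2^{-k}\norm{w^k-w'}_\tau^2 .
\end{equation}
Apply Theorem \ref{thm:pd} with a radius proportional to $d_{k+1}$. This gives \eqref{eq:rec} with $a=CR$ and $M=C\norm A\ell(R)$. Thus $d_k\le CR$ once $2^k\ge\norm A\ell(R)/R$.

For such $k$, choose $u''\in\mathbb{B}$ with $l(x^{k+1},u'')=P(x^{k+1})$. In \eqref{eq:erg}, take $x'=\hat x$ and $u'=\hat u+R(u''-\hat u)$. The left side is at least $R\,(P(x^{k+1})-P^*)$, and the right side is at most $CR^3$.
\end{proof}

\section{Conclusion}\label{sec:con}

We have shown that square-root regression problems with Gaussian designs obey a cubic error bound, whatever the convex regularizer and constraints, and whether or not the residual vanishes. The bound comes from an isoperimetric property shared by the generalized Jacobians of all proximal mappings, and its exponent is optimal. It gives rates for the ALM and for a restarted first order method that do not depend on the regularizer. It remains open to remove the logarithm from Theorem \ref{thm:iso} and to determine the growth at distances below $R_0$.

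\end{document}
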